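# Weak random input makes stable stationary patterns of reciprocal neural fields reliable in two dimensions, but not always in three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that breaks translation symmetry can respond differently to each presentation of one stimulus. Simulations suggest that spatially heterogeneous input removes this unreliability. We prove this for every stable stationary pattern of reciprocally connected integrate-and-fire or rate populations on a two-dimensional torus. The input may be any weak, statistically homogeneous random field that has power at all wave vectors and is redrawn at regular intervals. The dimension is sharp: in three dimensions, such input can make a stable pattern chaotic. We also find the exact boundary between reliability and chaos for the weakly and equally forced two-wave amplitude equations of a Turing–Hopf bifurcation.

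---

A recurrent network can serve as a computational reservoir only if its activity is determined by its input and forgets its initial state. Pyle and Rosenbaum [1] showed that distance-dependent connectivity gives spiking networks rich firing rate dynamics through symmetry breaking, but that the response to uniform input then varies across trials. They conjectured that translation symmetry is the cause, and they obtained reliable responses in simulations by weighting the input with a random spatial pattern.

Removing the symmetry does not by itself force two trials together. If the activity pattern can slide in only one direction, weak common input is known to be contracting [2–5]. A pattern on a cortical sheet can slide in two directions, and with two phases common input can instead produce chaos [6]. The question is what decides between these outcomes.

Here we show that two conditions together guarantee reliability of stable stationary patterns under weak random input: reciprocal connectivity, and a domain of dimension at most two. No isotropy of the pattern or of the input is needed. For saturating rate networks with nondegenerate equilibria and Gaussian input, the conclusion extends to all initial states. We then show that it fails in three dimensions, and determine when it fails for two interacting waves. All results concern the population description of the network or, for the waves, its amplitude equations.

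## Results

Excitatory (e) and inhibitory (i) populations occupy a flat $d$-dimensional torus $\Gamma$, with volume normalized to one. Their mean inputs are

$$\mu_a(x,t)=F_a+\sum_{b=\mathrm e,\mathrm i}(w_{ab}*r_b)(x,t)+I_a(x,t),\tag{1}$$

with constant $F_a$ and smooth kernels $w_{ab}$. Each population follows one of two models, with its own parameters.

- *Rate model:* $\tau_a\partial_tr_a=-r_a+\phi_a(\mu_a)$, where $\phi_a$ is smooth and $\phi_a'>0$.
- *Spiking model:* each location holds infinitely many neurons obeying $\tau_m\,dV=(\mu_a-V)\,dt+\sigma\sqrt{\tau_m}\,dB$, with independent noises and $\sigma>0$. They are reset to $V_{re}$ on reaching $V_{th}>V_{re}$. Their firing rate, passed through an exponential synaptic filter with time constant $\tau_a>0$, is $r_a$.

The state $X$ consists of the rates and any voltage distributions. Its norm is given in Supplementary Note S.1.

The network is **reciprocal** if all kernels are even, $w_{\mathrm{ei}}=-\kappa w_{\mathrm{ie}}$ for some $\kappa\ge0$, and $w_{\mathrm{ii}}$ has nonpositive Fourier coefficients. This includes Gaussian kernels for which the e-to-i and i-to-e widths agree. We also allow a single population with any even kernel, such as a difference of Gaussians with broad inhibition.

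The input arrives in frames, whose duration is the unit of time:

$$I_{\mathrm e}(x,t)=\varepsilon\,\xi_n(x)\quad(n\le t<n+1),\qquad I_{\mathrm i}=0.$$

Unless stated otherwise, the $\xi_n$ are independent copies of a bounded, mean-zero random element $\xi$ of $C(\Gamma)$. Its law is **homogeneous**, meaning translation invariant, although individual frames vary in space. Its spectrum is $S(k)=E|\hat\xi(k)|^2$. We write $X_{n+1}=\Phi(X_n,\varepsilon\xi_n)$.

A **pattern** is a nonuniform stationary state $X_*$ of the unforced network. Its translates $X_\theta$ form a torus $\mathbb T$ of dimension $m\le d$. The dual lattice $\mathcal K$ of $\mathbb T$ consists of the wave vectors compatible with the periods of the pattern. A stationary state is **stable** if the linearized dynamics contracts exponentially modulo infinitesimal translations:

$$\operatorname{dist}\big(D_X\Phi(X_*,0)^nh,\ T_{X_*}\mathbb T\big)\le Ce^{-cn}\|h\|.$$

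Two trials $X_n,X_n'$ receive the same input and differ in their initial states.

- A pattern is **reliable** if, for all small $\varepsilon>0$, any two trials starting in a fixed neighborhood of its translates converge to each other exponentially, almost surely.
- It is **chaotic** if there is $c>0$ such that, for all small $\varepsilon>0$, trials starting at any two distinct translates are almost surely at distance at least $c$ for a fraction at least $c$ of all frames.

Uniform input commutes with translations and so never makes a pattern reliable. Our main result is the following.

**Theorem 1.** *Consider a stable pattern of a reciprocal network with $m\le2$, as is always the case when $d\le2$. Suppose that the wave vectors with $S(k)\hat r_{\mathrm e}(k)\neq0$ generate $\mathcal K$, which is automatic if $S(k)>0$ for all $k\ne0$.*

*(a) The pattern is reliable. There is $\lambda<0$ such that, almost surely,*

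$$\limsup_{n\to\infty}\frac1n\log\|X_n-X_n'\|\le\varepsilon^2(\lambda+o(1)),\tag{2}$$

*where $o(1)\to0$ as $\varepsilon\to0$.*

*(b) Finitely many frozen input patterns suffice. Let $Q_1,Q_2,\dots$ be independent copies of a continuous homogeneous field with such a spectrum and $E\|Q_1\|^2<\infty$, for example a Gaussian field. Let the signals $u_{nj}$ be i.i.d., bounded and independent of the $Q_j$, with mean zero and variance one. For almost every $(Q_j)$ and all sufficiently large $R$, the pattern is reliable under $\xi_n=R^{-1/2}\sum_{j\le R}u_{nj}Q_j$.*

The proof has three ingredients. The first reduces reliability to a linear stochastic equation.

Without input, a state near $\mathbb T$ relaxes to a translate $X_{\Theta(X)}$. To first order, one frame of input $\zeta$ shifts this asymptotic phase from $\theta$ to $\theta+Z(\theta)\zeta$. Let $G(\delta)$ be the covariance matrix of $(Z(\delta)-Z(0))\xi$, and let $G_0$ be its quadratic Taylor polynomial at $0$. Put

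$$L=\tfrac12G(\delta):\nabla^2,\qquad L_0=\tfrac12G_0(v):\nabla^2 .$$

The diffusion generated by $L_0$ describes an infinitesimal phase difference $v$. For each stationary law $\nu$ of the line spanned by $v$, set $\lambda_\nu=\int L_0\log|v|\,d\nu$, as in Khasminskii's formula [7]. Adding a smooth function of the line to $\log|v|$ does not change $\lambda_\nu$. The stationary laws form a compact set, so $\lambda_\nu$ attains a maximum $\lambda^+$ and a minimum $\lambda^-$.

**Proposition 2.** *Let $\Phi$ be any smooth map that commutes with an isometric action of a torus on states and inputs. Suppose that the input law is invariant and that $\mathbb T$ is a smooth stable orbit of fixed points.*

*(a) If $\lambda^+<0$, and $\delta^TG(\delta)\delta>0$ for every $\delta\in\mathbb R^m$ that is not a period of $\mathbb T$, then the pattern is reliable and (2) holds with $\lambda=\lambda^+$. Reliability also holds for the frozen inputs of Theorem 1(b).*

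*(b) If $\lambda^->0$, the pattern is chaotic.*

The proof is in Note S.2. Any linear coordinates on $\mathbb R^m$ may be used.

The second ingredient, proved in Note S.3, says that a reciprocal network moves its pattern up the gradient of its overlap with the input. It does not require the network to have an energy function, and it allows resonant single-neuron responses.

**Lemma 3.** *For a stable pattern of a reciprocal network, there is a symmetric positive definite matrix $D$ such that*

$$Z(\theta)\zeta=D\,\nabla_\theta\int_\Gamma r_{\mathrm e}(x-\theta)\,\zeta(x)\,dx .$$

*Moreover, the Fourier support of $r_{\mathrm e}$ generates $\mathcal K$.*

We change coordinates so that $D$ is the identity, which replaces each wave vector $k$ by $D^{1/2}k$. With weights $c_k=S(k)|\hat r_{\mathrm e}(k)|^2$, we get

$$G(\delta)=2\sum_kc_k(1-\cos k\cdot\delta)\,kk^T,\tag{3}$$

and $L_0$ generates the Itô equation

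$$dv=\sum_kA_kv\,dB_k,\qquad A_k=\sqrt{c_k}\;kk^T.\tag{4}$$

The third ingredient is the central one. It bounds the exponent of (4) in the plane for arbitrary weights. The map

$$\Psi(Y)=\sum_kA_kYA_k=\sum_kc_k(k^TYk)\,kk^T$$

acts on the three-dimensional space of symmetric $2\times2$ matrices. It is self-adjoint and positive semidefinite for the trace inner product. Denote its eigenvalues by $\Lambda_1\ge\Lambda_2\ge\Lambda_3\ge0$.

**Theorem 4.** *Suppose that $\sum c_k|k|^4<\infty$ and that the vectors with $c_k>0$ span $\mathbb R^2$. Then for (4),*

$$-\tfrac12\Lambda_2\le\lambda^+\le-\tfrac12\Lambda_3\qquad\text{and}\qquad\lambda^+<0 .$$

*Proof.* Two nonparallel vectors $k$ give $\Psi$ rank at least two, so $\Lambda_2>0$.

Suppose first that some line is invariant under all $A_k$. Then every $k$ with $c_k>0$ is parallel or orthogonal to it. Equation (4) splits into two independent geometric Brownian motions with exponents $-\Lambda_1/2$ and $-\Lambda_2/2$, so $\lambda^+=-\Lambda_2/2$. From now on assume that there is no invariant line.

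*Step 1: choice of a complex structure.* Let $Y$ maximize $\langle Y,\Psi Y\rangle=\sum c_k(k^TYk)^2$ on the unit sphere. Replacing $Y$ by $|Y|$, we may assume that $Y\ge0$ and $\Psi Y=\Lambda_1Y$. If $Y=uu^T$, testing this equation on $u^\perp$ gives $\sum c_k(k\cdot u)^2(k\cdot u^\perp)^2=0$, which makes $\mathbb Ru$ invariant. Hence $Y>0$.

Regard $z=Y^{-1/2}v$ as a complex number. Equation (4) becomes

$$dz=\sum_k(\alpha_kz+\beta_k\bar z)\,dB_k .$$

In these coordinates $\Psi$ is replaced by the conjugate map $\Psi'(M)=Y^{-1/2}\Psi(Y^{1/2}MY^{1/2})Y^{-1/2}$, which satisfies $\Psi'(\mathrm{Id})=\Lambda_1\mathrm{Id}$.

Let $\chi(M)=M_{11}-M_{22}+2iM_{12}$. Its kernel is $\mathbb R\,\mathrm{Id}$, and it sends the rank-one matrix of the vector $z$ to $z^2$. Expanding $\sum(\alpha_kz+\beta_k\bar z)^2$ gives

$$\chi(\Psi'M)=P\chi(M)+Q\overline{\chi(M)}+2\Big(\sum_k\alpha_k\beta_k\Big)\operatorname{tr}M,$$

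where $P=\sum\alpha_k^2$ and $Q=\sum\beta_k^2$. Taking $M=\mathrm{Id}$ shows that $\sum\alpha_k\beta_k=0$. The real-linear map $\chi\mapsto P\chi+Q\bar\chi$ is therefore the map induced by $\Psi'$ modulo $\mathbb R\,\mathrm{Id}$. Its trace and determinant are

$$2\operatorname{Re}P=\Lambda_2+\Lambda_3,\qquad|P|^2-|Q|^2=\Lambda_2\Lambda_3 .\tag{5}$$

By Itô's formula, $\log z$ has drift $-\frac12\big(P+Q(\bar z/z)^2\big)$. Start the direction in a stationary law $\nu$, and let $\omega$ be the mean winding rate of $z$. Then

$$\lambda_\nu+i\omega=-\tfrac12\Big(P+Q\int(\bar z/z)^2\,d\nu\Big).\tag{6}$$

*Step 2: there is no winding.* Write the fundamental matrix of (4) as a rotation times a positive definite matrix. Let $\vartheta_t$ be the rotation angle, followed continuously from $\vartheta_0=0$.

The fundamental matrix is the limit, uniformly on $[0,t]$ in probability, of products of independent copies of $\exp(\sum A_k\Delta B_k-\frac12\sum A_k^2\Delta t)$ [8]. These factors are symmetric and positive definite. Transposition lifts to an anti-automorphism of the universal cover of $GL_2^+(\mathbb R)$ that fixes each factor and changes the sign of $\vartheta$. Reversing the order of the factors thus changes the sign of $\vartheta$ while preserving its law. So $\vartheta_t$ has a symmetric law.

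A positive definite matrix turns each vector by less than $\pi/2$. The winding angle of $z$ on $[0,t]$ therefore differs from $\vartheta_t$ by at most $3\pi/2$. It is integrable with mean $\omega t$, so $|\omega t|\le3\pi/2$ for all $t$. Hence $\omega=0$.

*Step 3: conclusion.* Equation (6) now gives $|2\lambda_\nu+P|^2\le|Q|^2$. By (5), this is

$$(2\lambda_\nu+\Lambda_2)(2\lambda_\nu+\Lambda_3)\le0,$$

which proves both bounds.

Finally, suppose that $\lambda_\nu=0$. Since $P\ne0$ and $|Q|\le|P|$, equation (6) forces $(\bar z/z)^2$ to be $\nu$-almost surely constant. Then $\nu$ is carried by two lines. By continuity of paths, one of them is invariant under all $A_k$, a contradiction. ∎

*Proof of Theorem 1.* For $m=1$, equation (4) gives $\lambda^+=-\frac12\sum c_kk^4<0$. For $m=2$, Theorem 4 gives $\lambda^+<0$. By (3),

$$\delta^TG(\delta)\delta=2\sum_kc_k(1-\cos k\cdot\delta)(k\cdot\delta)^2 .$$

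This vanishes only if $k\cdot\delta\in2\pi\mathbb Z$ whenever $c_k>0$. These $k$ generate $\mathcal K$, so $\delta$ is then a period. Proposition 2(a) applies. ∎

Weak bounded input cannot move a trial from one stable pattern to another. Gaussian input can, and this gives a global result, proved in Note S.4.

**Theorem 5.** *Consider the one-population rate model with an even kernel and $d\le2$, where $\phi$ and its derivatives are bounded. Suppose that, up to translation, it has finitely many equilibria, each either stable or linearly unstable. Let the frames be i.i.d. continuous, centered, homogeneous Gaussian fields with $S(k)>0$ for all $k$. Then for all small $\varepsilon>0$, trials from any two initial states in $C(\Gamma)$ converge to each other exponentially, almost surely.*

The hypothesis on equilibria holds whenever translations account for all their zero eigenvalues. The wrapped Gaussian covariance corresponding to the input weights of [1] satisfies the hypothesis on $S$.

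We next ask whether the restriction to two dimensions is needed. For isotropic weights, the exponent of (4) is a positive multiple of $m-4$ [9,10], which suggests that three dimensions should also be safe. This is false.

**Theorem 6.** *Consider a stable pattern of a reciprocal network with $m\ge3$ and $\hat r_{\mathrm e}(k)\neq0$ for all $k\in\mathcal K$. Some bounded homogeneous input with $S(k)>0$ for all $k$ makes it chaotic. Such patterns exist in every dimension $d\ge3$.*

*Proof.* Choose linearly independent $k_1,\dots,k_m\in\mathcal K$ whose unit vectors $u_j$ are nearly equal. Let $\xi$ be a sum of cosines with these wave vectors and independent uniform phases. Choose the amplitudes so that $G_0(v)=\sum_j(u_j\cdot v)^2u_ju_j^T$. In the coordinates $v=\sum x_ju_j$,

$$L_0=\tfrac12\sum_j(Kx)_j^2\,\partial_j^2,$$

where the Gram matrix $K=(u_i\cdot u_j)$ is invertible and has all entries close to one.

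Put $t=\sum x_j/|x|$ and

$$f(x)=\log|x|+h(t),\qquad h(t)=\eta\sqrt{t^2+\eta^4}.$$

Then $|h'|\le\eta$, $h''\ge0$, $h'(0)=0$ and $h''(0)=1/\eta$. On the unit sphere,

$$\partial_j^2f=1-2x_j^2+h''(t)(1-tx_j)^2+h'(t)\,\partial_j^2t .$$

Fix $\eta$ so small that $\Delta f\ge m-2-C\eta\ge\frac12$ on the sphere and $\partial_j^2f\ge2$ where $t=0$. There is then $t_0>0$ such that all $\partial_j^2f\ge1$ where $|t|\le t_0$. These choices do not involve $K$.

Where $|t|\le t_0$, we have $2L_0f\ge|Kx|^2>0$. Where $|t|\ge t_0$, we have $2L_0f\to t^2\Delta f\ge t_0^2/2$ uniformly as the entries of $K$ tend to one. Hence $L_0f>0$ on the whole sphere if the $u_j$ are close enough.

This strict inequality survives the addition of all other modes, with independent phases and sufficiently small summable amplitudes. So $\lambda^->0$, and Proposition 2(b) applies. Note S.5 gives examples of such patterns. ∎

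The instability in [1] is oscillatory, and oscillating patterns need not satisfy Lemma 3. We therefore consider the cubic amplitude equations for two symmetry-related waves at a Turing–Hopf bifurcation [11], such as the two components of a standing wave. In a rotating frame, with resonant forcing, they are

$$\begin{aligned}\dot z_1&=\big[\gamma_s(1-|z_1|^2)+\gamma_c(1-|z_2|^2)\big]z_1+\varepsilon\xi^{(1)},\\ \dot z_2&=\big[\gamma_s(1-|z_2|^2)+\gamma_c(1-|z_1|^2)\big]z_2+\varepsilon\xi^{(2)} .\end{aligned}\tag{7}$$

The complex numbers $\gamma_s$ and $\gamma_c$ are the self- and cross-saturation coefficients. The two-wave pattern $|z_1|=|z_2|=1$ is stable when $\operatorname{Re}\gamma_s>|\operatorname{Re}\gamma_c|$.

**Theorem 7.** *Assume this stability condition. Let the frames $(\xi^{(1)},\xi^{(2)})\in\mathbb C^2$ be i.i.d. and bounded, with a law invariant under separate phase rotations and $E|\xi^{(1)}|^2=E|\xi^{(2)}|^2>0$. The two-wave pattern of (7) is reliable if $|\gamma_s|>|\gamma_c|$ and chaotic if $|\gamma_s|<|\gamma_c|$.*

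*Proof.* Normalize $E|\xi^{(j)}|^2=2$ and put $s_\pm=\operatorname{Im}(\gamma_s\pm\gamma_c)/\operatorname{Re}(\gamma_s\pm\gamma_c)$. Without input, the time derivative of $\log z_1\pm\log z_2$ is a real multiple of $\gamma_s\pm\gamma_c$. So the asymptotic phases satisfy

$$\Theta_1\pm\Theta_2=(\operatorname{Im}-s_\pm\operatorname{Re})(\log z_1\pm\log z_2).$$

It follows that

$$Z(\theta)\xi=\sum_j\Big[e_j\operatorname{Im}(\xi^{(j)}e^{-i\theta_j})-b_j\operatorname{Re}(\xi^{(j)}e^{-i\theta_j})\Big],$$

where $e_1,e_2$ are the coordinate vectors, $b_1=\frac12(s_++s_-,\,s_+-s_-)$, and $b_2$ is $b_1$ with its entries exchanged. Thus

$$G(\delta)=2\sum_j(1-\cos\delta_j)(e_je_j^T+b_jb_j^T),$$

and $\delta^TG(\delta)\delta>0$ unless $\delta$ is a period.

In the coordinates $x_\pm=(v_1\pm v_2)/\sqrt{1+s_\pm^2}$, the matrix $G_0$ has both diagonal entries equal to $v_1^2+v_2^2$. Its off-diagonal entry is $(1+s_+s_-)x_+x_-$. Since $\log|x|$ is harmonic,

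$$L_0\log|x|=-2(1+s_+s_-)\frac{x_+^2x_-^2}{|x|^4},\qquad 1+s_+s_-=\frac{|\gamma_s|^2-|\gamma_c|^2}{(\operatorname{Re}\gamma_s)^2-(\operatorname{Re}\gamma_c)^2}.$$

The matrix $G_0$ is nondegenerate on the axes $x_\pm=0$, so no stationary law is carried by them. Every $\lambda_\nu$ therefore has the sign of $|\gamma_c|-|\gamma_s|$. Proposition 2 finishes the proof. ∎

## Discussion

Synchronization by weak common noise was derived for limit cycles by Teramae and Tanaka [2], for oscillatory convection by Kawamura and Nakao [3], and for one-dimensional neural fields by Kilpatrick [4]. Kuehn and van Winden [5] proved it for traveling pulses driven by white noise, in probability over long finite times. These works have a single phase, for which the exponent is minus an average of squares. Flandoli, Gess and Scheutzow [12] gave a general route from local contraction to global synchronization, and Note S.4 follows its outline. Gess and Tsatsoulis [13] treated reaction–diffusion systems whose minima form spheres of spatially constant states, where contraction comes from the curvature of the sphere. A torus of translates is flat, so that mechanism is unavailable here.

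Exponents of homogeneous Brownian flows were computed in the isotropic case by Le Jan [9] and by Baxendale and Harris [10], and under square symmetry in [14]. Treating growth and winding as one complex exponent is a standard device for disordered systems, and Comtet et al. [15] express this exponent through special functions. The use of a logarithmic Lyapunov function for nearby trajectories follows Baxendale and Stroock [16]. To our knowledge, the bounds of Theorem 4, their consequence for arbitrary planar patterns, the failure in three dimensions and the criterion of Theorem 7 are new.

Our results do not cover the simulation in [1] itself. That simulation uses a finite network with self-generated noise, instantaneous synapses, nonreciprocal kernels and one strong periodic input. For weak random input, however, they settle the proposed explanation in a broad class of networks. On a reciprocal sheet, symmetry is the only obstacle to reliability of a stable stationary pattern, in the sense that every homogeneous input with full spectrum removes it. In a volume, or for interacting waves, the input that breaks the symmetry can itself generate unreliability.

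## Supplementary Note S.1: The neuron models

The local state of a spiking population is $r$ together with a signed measure of mass one on $(-\infty,V_{th})$. Measures carry the total variation norm with weight $1+|V|$. Network states are continuous functions of $x$, with the supremum norm. We use three facts.

**(F1)** $\Phi$ is smooth near $\mathbb T\times\{0\}$.

**(F2)** Under constant input $\mu$, a population has a unique stationary state. It depends smoothly on $\mu$, and its rate $\phi(\mu)$ has $\phi'>0$. By (1), $\theta\mapsto X_\theta$ is therefore smooth.

**(F3)** This local state is exponentially stable, and its linear response is $\delta r=A*\delta\mu$ in time. The Laplace transform $\hat A(p;\mu)$ and its $p$-derivative are jointly continuous for $p\ge0$. Moreover $\hat A>0$ there, $\hat A(0)=\phi'$, and $\hat A\to0$ as $p\to\infty$, locally uniformly in $\mu$.

For the rate model these are immediate, with $\hat A=\phi'/(1+\tau_ap)$. We verify them for the spiking model.

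*Smoothness.* Consider one frame. By Girsanov's theorem, an input $\mu\in L^2(0,1)$ multiplies the zero-input path law by an exponential martingale. This martingale is a smooth function of $\mu$ with values in $L^2$ of the path space.

At zero input, the spike count has a second moment bounded uniformly in the initial voltage, because the intervals after the first spike are i.i.d. and positive. Also $EV_1^2\le C(1+V_0^2)$. By Cauchy–Schwarz, the final distribution and the path $r\in C[0,1]$ are smooth functions of $\mu$ and of the initial state.

By causality, $|\delta r(t)|\le C\|\delta\mu\|_{L^2(0,t)}$. So the derivative with respect to $\mu$ of the right side of (1) is a Volterra operator with spectral radius zero. The implicit function theorem gives (F1).

*Local stability.* For constant $\mu$, the function $1+|V|$ satisfies a geometric drift condition. On each of its sublevel sets, the time-one transition laws have a common nonzero minorant: spike before time $1/2$, then diffuse from $V_{re}$ without spiking. These two conditions imply exponential contraction of measures of mass zero in our norm, by Harris' theorem [17]. The constants are locally uniform in $\mu$.

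This gives a unique stationary state, which is smooth in $\mu$ by the implicit function theorem. The classical formula [18]

$$\frac1{\phi(\mu)}=\tau_m\sqrt\pi\int_{(V_{re}-\mu)/\sigma}^{(V_{th}-\mu)/\sigma}e^{u^2}(1+\operatorname{erf}u)\,du$$

has a strictly increasing integrand, so $\phi'>0$.

By the Riesz representation theorem and exponential contraction, the linear response has a kernel with $\|A\|_{L^2(n,n+1)}\le Ce^{-cn}$, depending continuously on $\mu$. This proves all of (F2) and (F3) except positivity of $\hat A$.

*Positivity.* Drive two neurons from the same voltage with the same noise and with inputs $\mu+h$ and $\mu$, where $h>0$. Let $N,N'$ be their spike counts and $\Delta=V_{th}-V_{re}$. The path $V+\Delta N$ is continuous, and $N$ is the number of levels $V_{th}+j\Delta$, $j\ge0$, that it has reached. The difference $g$ of the two paths obeys

$$\tau_m\dot g=h-g+\Delta(N-N').$$

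As long as $g$ has been nonnegative, $N\ge N'$, so $g$ stays positive. The step response is therefore nonnegative. It tends to $\phi'>0$, so its Laplace transform $\hat A(p)/p$ is positive. ∎

## Supplementary Note S.2: Proof of Proposition 2

**Step 1: the asymptotic phase is smooth.** Finitely many linear functionals embed the compact orbit in a Euclidean space. A tubular neighborhood then gives a smooth retraction $X\mapsto\theta$ onto $\mathbb T$. Write $X=X_\theta+y$.

Group $J$ frames into one *step*. The unforced step has the form

$$\theta^+=\theta+f(\theta,y),\qquad y^+=g(\theta,y),$$

where $f$ and $g$ vanish at $y=0$. By stability, $\|\partial_yg(\theta,0)\|\le\frac14$ for large $J$. So $\|y_n\|\le3^{-n}\|y_0\|$ near the orbit.

Let $a_n$ and $b_n$ be the suprema of the norms of the $l$th derivatives of $\theta_n$ and $y_n$ with respect to the initial state. We claim that $a_n=O(1)$ and $b_n=O(2^{-n})$ for each $l\ge1$. Pure $\theta$-derivatives of $f$ and $g$ are $O(\|y\|)$. The chain rule and the claim for lower orders therefore give

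$$b_{n+1}\le\tfrac13b_n+C3^{-n}a_n+C2^{-n},$$

$$\|D^l(\theta_{n+1}-\theta_n)\|\le Cb_n+C3^{-n}a_n+C2^{-n}.$$

Discrete Gronwall bounds $a_n+\frac32Cb_n$, and the claim follows. Hence $\Theta=\lim\theta_n$ converges with all derivatives. Since $X_{\Theta(X)}$ is the limit of the unforced trajectory, $\Theta$ is equivariant and is conserved without input. From now on we use $\Theta$ as the retraction, enlarging $J$ if necessary.

**Step 2: two trials.** Let $\zeta$ denote the $J$ input frames of a step. Write $y^+=g(\theta,y,\zeta)$ and

$$f(\theta,y,\zeta)=\Theta(\Phi^J(X_\theta+y,\zeta))-\Theta(X_\theta+y).$$

This function vanishes at $\zeta=0$. At $y=0$, its linear term is $Z(\theta)\zeta:=\sum_jZ(\theta)\zeta_j$. Call its quadratic term $B(\theta)(\zeta,\zeta)$.

Fix a small $\rho$ and suppose that $\|\zeta\|\le\rho^2$. Since $\|y^+\|\le\frac12\|y\|+C\|\zeta\|$, the set $\|y\|<\rho$ is invariant. For two trials in it, put $\delta=\theta'-\theta$ and $\Delta y=y'-y$. Their distance is comparable to $|\delta|+\|\Delta y\|$, and

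$$\|\Delta y^+\|\le\tfrac12\|\Delta y\|+C\rho|\delta|,\qquad|\delta^+-\delta|\le C\|\zeta\|(|\delta|+\|\Delta y\|).$$

So the cone $\|\Delta y\|\le\sqrt\rho\,|\delta|$ is invariant, and a nonzero $\delta$ remains nonzero in it. Outside the cone, $\|\Delta y^+\|\le\frac34\|\Delta y\|$. Inside it, Taylor expansion in $\zeta$ gives

$$\delta^+-\delta=[Z(\theta+\delta)-Z(\theta)]\zeta+[B(\theta+\delta)-B(\theta)](\zeta,\zeta)+\ell\zeta+O(\sqrt\rho\,|\delta|\,\|\zeta\|^2).$$

Here $\ell$ is linear, is determined by the current states, and has norm $O(\sqrt\rho\,|\delta|)$.

Suppose that $U$ satisfies $|\nabla^jU(\delta)|\le C|\delta|^{-j}$ for $j=1,2,3$. If $\zeta$ has mean zero and is independent of the past, then, conditionally on the past,

$$E[U(\delta^+)-U(\delta)]=Eq_\zeta(\theta,\delta)+O(\sqrt\rho\,E\|\zeta\|^2),\tag{8}$$

where

$$q_\zeta=\nabla U\cdot[B(\theta+\delta)-B(\theta)](\zeta,\zeta)+\tfrac12\nabla^2U:\big([Z(\theta+\delta)-Z(\theta)]\zeta\big)^{\otimes2}.$$

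For homogeneous frames, equivariance makes $EB(\theta)(\zeta,\zeta)$ independent of $\theta$. Thus $Eq_\zeta=J\varepsilon^2LU(\delta)$.

**Step 3: a Lyapunov function.** The random field $\theta\mapsto Z(\theta)\xi$ is smooth and stationary. Therefore $G(\delta)=2\sum_k(1-\cos k\cdot\delta)S_k$ for rapidly decreasing matrices $S_k\ge0$. The operator $L$ generates

$$d\delta=\sum_kS_k^{1/2}\big[\sin(k\cdot\delta)\,dB_k+(1-\cos k\cdot\delta)\,dB_k'\big].$$

Let $\tilde{\mathbb T}$ be the closed manifold obtained by replacing $0\in\mathbb T$ with the space $\mathbb P$ of lines through it. The vector fields above vanish at $0$, so they lift smoothly to $\tilde{\mathbb T}$. Their stochastic flow is smooth [19], preserves $\mathbb P$ and its complement, and restricts on $\mathbb P$ to the direction process of $L_0$. Its semigroup $P_t$ preserves smooth functions.

Take $U_0$ smooth away from $0$ and equal to $\log|\delta|$ near $0$. Then $\psi=LU_0$ extends smoothly to $\tilde{\mathbb T}$ and equals $L_0\log|v|$ on $\mathbb P$. Define

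$$U=U_0+\frac1T\int_0^T\!\!\int_0^tP_s\psi\,ds\,dt,\qquad\text{so that}\qquad LU=\frac1T\int_0^TP_t\psi\,dt .$$

This $U$ satisfies the bounds of Step 2, and $U=\log|\delta|+O(1)$. As $T\to\infty$, limits of time-averaged laws are stationary, even if the starting point depends on $T$. Given $\eta>0$, a large $T$ therefore gives

$$\lambda^--\eta\le LU\le\lambda^++\eta\quad\text{near }\mathbb P.\tag{9}$$

Under the hypotheses of (a), we show that every stationary law is carried by $\mathbb P$. Near $0$, the process $U(\delta_t)$ has uniformly negative drift and bounded diffusion coefficient. By the exponential martingale inequality, a path starting close enough to $0$ converges to $0$ with probability at least $\frac12$.

Suppose that a stationary law charges $\mathbb T\setminus\{0\}$. Its restriction to this set is stationary. By Poincaré recurrence, the support of the restriction avoids a neighborhood of $0$. Lift this closed invariant set to $\mathbb R^m$, and let $\delta_*$ be its point nearest the origin. The function $e^{-c|\delta|^2}$ is maximal on the set at $\delta_*$, so $Le^{-c|\delta|^2}\le0$ there. However,

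$$Le^{-c|\delta|^2}=e^{-c|\delta|^2}\big(2c^2\,\delta^TG\delta-c\operatorname{tr}G\big)$$

is positive at $\delta_*$ for large $c$. This contradiction proves the claim. So in case (a), $LU\le\lambda^++\eta$ everywhere when $T$ is large.

**Step 4: conclusion.** For (a), choose $\eta$, then $U$, then $\rho$, and finally $\varepsilon$. By (8), $U(\delta_n)$ has drift at most $J\varepsilon^2(\lambda^++2\eta)$ per step in the cone, and its increments are bounded. A pair that never enters the cone converges at the rate $\frac34$ per step. The martingale law of large numbers now gives (2). One neighborhood serves for all $\eta$, since for small $\varepsilon$ trials enter any smaller neighborhood in finite time.

Splitting at the time of entry into the cone also gives, after $n$ frames,

$$E\log\|X_n-X_n'\|\le\log\|X_0-X_0'\|+C-c\,\varepsilon^2n,\tag{10}$$

with $C,c>0$ independent of $\varepsilon$.

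For frozen inputs, note that $q_\zeta$ is quadratic in $\zeta$, extends continuously to $\mathbb T\times\tilde{\mathbb T}$, and is bounded by $C\|\zeta\|^2$. The expectation of $\varepsilon^{-2}q_\zeta$ over the signals is an average of $R$ i.i.d. continuous functions with mean $J\,LU$. By the strong law in $C(\mathbb T\times\tilde{\mathbb T})$, it converges uniformly for almost every $(Q_j)$. Choose $R$ after $U$ and before $\rho$, and repeat the argument.

For (b), two distinct translates lie in the cone. By (8) and (9), the drift of $U(\delta_n)$ is at least $c\varepsilon^2$ when $|\delta|<c_0$ and at least $-C\varepsilon^2$ otherwise. Since $U$ is bounded above, the martingale law of large numbers shows that the steps with $|\delta|\ge c_0$ have lower density at least $c/(c+C)$. ∎

## Supplementary Note S.3: Proof of Lemma 3

A stationary $r_{\mathrm e}$ determines $r_{\mathrm i}$. Indeed, two solutions would satisfy

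$$\langle r_{\mathrm i}-r_{\mathrm i}',\mu_{\mathrm i}-\mu_{\mathrm i}'\rangle=\langle r_{\mathrm i}-r_{\mathrm i}',w_{\mathrm{ii}}*(r_{\mathrm i}-r_{\mathrm i}')\rangle\le0,$$

and $\phi_{\mathrm i}$ is strictly increasing. So $r_{\mathrm e}$ has the same translation symmetries as the whole pattern, and its Fourier support generates $\mathcal K$. In particular, $g_v=-v\cdot\nabla r_{\mathrm e}$ is nonzero for every nonzero tangent vector $v$ of $\mathbb T$.

Let $W_{ab}$ be convolution with $w_{ab}$, and let $\hat A_a(p)$ be multiplication by $\hat A_a(p;\mu_a(x))$. For $p\ge0$, define the self-adjoint operator

$$H(p)=\hat A_{\mathrm e}(p)^{-1}-W_{\mathrm{ee}}+\kappa W_{\mathrm{ie}}\big(\hat A_{\mathrm i}(p)^{-1}-W_{\mathrm{ii}}\big)^{-1}W_{\mathrm{ie}}$$

on $L^2(\Gamma)$. The inverse exists because $W_{\mathrm{ii}}\le0$. For one population, omit the last term. Differentiating the stationary equations in $x$ gives $H(0)g_v=0$.

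Apply one frame of input $\zeta$ to the linearized network. Take Laplace transforms in time, denoted by a tilde, and eliminate $r_{\mathrm i}$. The result is

$$H(p)\,\widetilde{\delta r_{\mathrm e}}(p)=\zeta\,(1-e^{-p})/p .$$

By stability, $\delta r_{\mathrm e}(t)\to g_u$ with $u=Z(0)\zeta$. Hence $p\,\widetilde{\delta r_{\mathrm e}}(p)\to g_u$ as $p\downarrow0$. Pairing the equation with $g_v$ and using $H(p)g_v/p\to H'(0)g_v$, we obtain

$$\langle H'(0)g_v,g_u\rangle=\langle g_v,\zeta\rangle=v\cdot\nabla_\theta\langle r_{\mathrm e}(\cdot-\theta),\zeta\rangle\big|_{\theta=0}.$$

The left side is $v^TMu$ for a symmetric matrix $M$. The gradient on the right takes every value as $\zeta$ varies, so $M$ is invertible. By translation, the formula of the lemma holds with $D=M^{-1}$.

It remains to prove that $M\ge0$. By (F3), $H(p)$ is a strictly positive multiplication operator plus a compact operator. It is continuous in $p$ and positive definite for large $p$. If it failed to be positive definite for some $p>0$, it would have a null vector at the largest such $p$. This null vector is continuous, and it yields a solution of the linearized network growing as $e^{pt}$, contrary to stability. Therefore

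$$v^TMv=\lim_{p\downarrow0}\langle g_v,H(p)g_v\rangle/p\ge0 .\qquad∎$$

## Supplementary Note S.4: Proof of Theorem 5

The ball $\mathcal B=\{\|r\|\le1+\sup|\phi|\}$ is absorbing and invariant under every input. For distinct trials put $d_n=\log\|r_n-r_n'\|$. Gronwall's inequality, applied forward and backward, gives $|d_{n+1}-d_n|\le C_0$ under every input.

**Near stable equilibria.** Replace $\xi_n$ by zero whenever $\varepsilon\|\xi_n\|>\rho^2$. The truncated frames are homogeneous and centered, and $\varepsilon^{-2}Eq_\zeta\to J\,LU$ uniformly as $\varepsilon\to0$. By the proof of Theorem 1, estimate (10) holds for these frames near each stable pattern. It holds near a stable uniform equilibrium by direct contraction.

Fix one such $\rho$ for all stable equilibria. Let $\mathcal N$ and $\mathcal N'$ be the unions of their neighborhoods $\|y\|<\rho$ and $\|y\|<\rho/2$. By Fernique's theorem [20], there is $h>0$ such that, for small $\varepsilon$,

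$$\Pr(\varepsilon\|\xi\|>\rho^2)\le e^{-5h/\varepsilon^2}.$$

**Reaching stable equilibria.** We claim that the hitting time $T$ of $\mathcal N'$ satisfies $ET\le e^{h/\varepsilon^2}$ for small $\varepsilon$, uniformly over starting points in $\mathcal B$.

Without input, $\mathcal B$ is uniformly attracted to the compact set $\mathcal C=\overline{\operatorname{conv}}\,\phi(w*\mathcal B+F)$. Near $\mathcal C$, consider the energy

$$\mathcal E(r)=\int_\Gamma\big[\Pi(r)-\tfrac12r\,(w*r)-Fr\big],\qquad\Pi'=\phi^{-1}.$$

It decreases strictly except at equilibria, so every unforced trajectory accumulates at an equilibrium $r_1$.

If $r_1$ is linearly unstable, the Hessian $1/\phi'-W$ of $\mathcal E$ has a negative direction. The linearization $\mathcal L$ at $r_1$ has real spectrum, so

$$\partial_\zeta\Phi(r_1,0)=\Big(\int_0^1e^{t\mathcal L}dt\Big)\phi'/\tau$$

is invertible on $C(\Gamma)$. Hence some trigonometric polynomial $\zeta$ satisfies $\mathcal E(\Phi(r_1,t\zeta))<\mathcal E(r_1)$ for all small $t\neq0$. Applying this input when the trajectory is close enough to $r_1$ leads, after further unforced evolution, to an equilibrium of lower energy.

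There are finitely many equilibrium energies. So each point of $\mathcal C$ can be steered into $\mathcal N'$ by a finite sequence of trigonometric polynomials $\zeta_j$ with cost

$$\tfrac12\sum_{j,k}|\hat\zeta_j(k)|^2/S(k)<h/2 .$$

The same sequence works for nearby starting points and for inputs within some distance $\eta$. By compactness, finitely many sequences suffice for a neighborhood of $\mathcal C$. Prefixing a fixed number of zero frames covers all of $\mathcal B$.

The Cameron–Martin inequality for symmetric sets [20] gives

$$\Pr\big(\|\varepsilon\xi_j-\zeta_j\|<\eta\ \ \forall j\big)\ge e^{-h/(2\varepsilon^2)}\Pr\big(\|\varepsilon\xi_j\|<\eta\ \ \forall j\big).$$

The last probability tends to one. Repeating the attempt proves the claim.

**Contraction of close pairs.** Put $N=\lceil e^{2h/\varepsilon^2}\rceil$. Choose $d_*$ so negative that, if $d_0\le d_*$ and $n\le N$, then $r_n\in\mathcal N'$ puts $r_n'$ in the corresponding component of $\mathcal N$.

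After time $T$, compare the trials with those driven by truncated frames. The inputs differ before time $N$ with probability at most $Ne^{-5h/\varepsilon^2}$, and this changes $d_N$ by at most $2C_0N$. For $d_0\le d_*$, estimate (10) therefore gives

$$E[d_N-d_0]\le C_0\,ET+C-c\varepsilon^2(N-ET)+2C_0N^2e^{-5h/\varepsilon^2}\le-1$$

when $\varepsilon$ is small. The sequence $d_{jN}$ has bounded increments. By Azuma's inequality, if $d_0$ is sufficiently negative, then with probability at least $\frac12$ this sequence stays below $d_*$ and tends to $-\infty$ linearly.

**Arbitrary pairs.** Since $\phi$ is bounded and monotone with bounded second derivative, $\phi'(\mu)\to0$ as $\mu\to-\infty$. A frame that is sufficiently negative everywhere thus multiplies every distance in $\mathcal B$ by at most $e^{-1/(2\tau)}$. Such frames have positive probability, because $\xi$ has full support.

Exponential convergence therefore has probability bounded below, uniformly over pairs in $\mathcal B$. By the Markov property and Lévy's zero–one law, it has probability one. ∎

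## Supplementary Note S.5: Stable patterns in every dimension

On $(\mathbb R/2\pi\mathbb Z)^d$, take one rate population with $\phi(\mu)=e^\mu$ and $w=-w_0+w_1\sum_j\cos x_j$. Let $I_n$ denote the modified Bessel functions, and put $M(b)=I_1(b)/I_0(b)$. For small $b>0$, set $w_1=b/M(b)$ and $F=w_0-d\log I_0(b)$. Then

$$r_*(x)=\prod_j\frac{e^{b\cos x_j}}{I_0(b)}$$

is an equilibrium. Its Fourier coefficients $\prod_jI_{k_j}(b)/I_0(b)$ are all positive, so $m=d$.

Write $\langle\cdot\rangle$ for averages under the probability density $r_*$. On perturbations $r_*g$, the Hessian of the energy is

$$\langle g^2\rangle+w_0\langle g\rangle^2-w_1\sum_j\big(\langle g\cos x_j\rangle^2+\langle g\sin x_j\rangle^2\big).$$

The functions $1$, $\sin x_j$ and $\cos x_j-M(b)$ are mutually orthogonal. Integration by parts gives $\langle\sin^2x_j\rangle=1/w_1$. The variance of $\cos x_j$ is $M'(b)$, which is less than $1/w_1$ because $M(b)=b/2-b^3/16+O(b^5)$.

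For large $w_0$, the Hessian is therefore nonnegative, and its kernel is spanned by the translation modes $\sin x_j$. The linearization is $-1/\tau$ plus a compact smoothing operator, and it is self-adjoint in a weighted $L^2$ space. Its zero eigenvalue is thus semisimple and the rest of its spectrum is strictly negative, so the pattern is stable. ∎
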